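# Continuous and Polynomial Ruspini Partitions in Gödel Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *Ruspini partition* is a list of functions $f_1,\dots,f_n:[0,1]\to[0,1]$ that add up to $1$. Codara, D'Antona and Marra described the theories of such partitions in Gödel logic by finite forests, and realized each of these theories by step functions. We determine how regular a realization can be. Our first theorem gives, for each of these theories, the least number of discontinuities of a Ruspini partition realizing it. Our second theorem characterizes, in terms of separable permutations, the theories of real analytic Ruspini partitions. Each of the latter is realized by polynomials of degree at most $250nL$, where $L$ is the number of leaves of its forest. In the worst case this bound is optimal up to the constant. As $n\to\infty$, almost all theories of Ruspini partitions are realized by a $C^\infty$ Ruspini partition, and almost none by an analytic one.

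*Key words:* Ruspini partition, Gödel logic, separable permutation, polynomial partition of unity.

## 1 Introduction

A *fuzzy set*, in this paper, is a map from $[0,1]$ to itself. The letter $P$ stands for an indexed family $\{f_1,\dots,f_n\}$ of $n\ge1$ fuzzy sets, not necessarily distinct. We put $f=(f_1,\dots,f_n)$ and $\underline n=\{1,\dots,n\}$. The following notion is named after [1].

**Definition 1.1** The family $P$ is a *Ruspini partition* when $f$ takes its values in the simplex
$$S_n=\{p\in[0,1]^n\mid p_1+\dots+p_n=1\}.$$

We call $P$ *continuous*, $C^\infty$, or *polynomial* if all its members are. We call it *analytic* if they all extend to real analytic functions on a neighbourhood of $[0,1]$. A *discontinuity* of $P$ is a point where at least one member is discontinuous. The *degree* of a polynomial family is the largest degree of its members.

Informally, $x$ is a measured quantity, such as a speed, and $f_i(x)$ is the truth value of a proposition $X_i$ about it, such as "the vehicle is slow". The formulas that are true for every $x$ make up the theory of $P$. One usually wants truth values to change gradually with $x$, and one often wants them to be given by polynomials. We ask which theories are compatible with these requirements.

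Our logic is infinite-valued propositional Gödel logic [2]. It interprets $\wedge,\vee,\bot,\top$ as $\min,\max,0,1$. The value of $a\to b$ is $1$ when $a\le b$, and is $b$ otherwise. A formula $\alpha$ is provable, written $\vdash\alpha$, exactly when its value is identically $1$. The theory
$$\{\varphi(X_1,\dots,X_n)\mid \varphi(f(x))=1\text{ for all }x\in[0,1]\}$$
is axiomatized by one formula $\alpha_P$. Families with the same theory are *Gödel-equivalent*.

Codara, D'Antona and Marra [3], extending [4], encode $\alpha_P$ by a finite forest $F(P)$. Their main theorem [3, Theorem 3.10] says that $F(P)$ is a *Ruspini subforest* exactly when $P$ is a *weak Ruspini partition*, and gives an equivalent normal form for $\alpha_P$. It also realizes every nonempty Ruspini subforest by a Ruspini partition. The realization consists of step functions with at most $L-1$ discontinuities, where $L$ is the number of leaves. They note that discontinuities cannot always be avoided [3, Corollary 3.12]. Section 2 recalls what we need of their work.

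In Section 3 we refine their theorem by a parameter $d$. Theorem 3.5 characterizes, combinatorially and by a normal form, the families that are Gödel-equivalent to a Ruspini partition with at most $d$ discontinuities. For large $d$ it gives back the realization result of [3]. For $d=0$ it classifies the theories of continuous Ruspini partitions, which are also those of $C^\infty$ ones. The optimal $d$ never exceeds $\lfloor L/2\rfloor$, and it is $0$ for almost all Ruspini subforests as $n\to\infty$.

Section 4 treats analytic partitions, where there are further obstructions. Theorem 4.6 characterizes their theories and realizes each of them by a polynomial Ruspini partition of degree at most $250nL$. Proposition 4.7 shows that degree $(n-2)(L-1)/4$ can be necessary whenever $n\ge4$ and $L$ is odd with $3\le L<2\lfloor n/2\rfloor!$. Section 5 specializes both theorems to $2$-overlapping families and gives exact counts.

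Several earlier ideas enter the proofs. The barycentric subdivision of $S_n$ is used in [3, Lemma 3.6]. The curve traced by $f$ is studied in [5,6] for triangular and pseudo-triangular bases, which are special continuous Ruspini partitions; the logic in [6] is that of Łukasiewicz. The local obstruction in Section 4 is an observation of Kontsevich, and Ghys proved that it is the only obstruction for polynomial graphs through one point [7]. We reprove these two local facts in the form we need. Joining local arcs into a polynomial path is in the spirit of the curve selection lemmas of Fernando and Ueno [8] and of Fernando [9]. We use an explicit gluing instead, which yields the bound linear in $nL$.

## 2 Preliminary Results

We first recall the correspondence between formulas and forests. We then put a second order on the leaves, which records their position in $S_n$.

### 2.1 Forests and formulas

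Call $p,q\in[0,1]^n$ *equivalent* if the lists $0,p_1,\dots,p_n,1$ and $0,q_1,\dots,q_n,1$ satisfy the same relations $<$ and $=$. Write $[q]\le[p]$ if, for some $t\in(0,1]$, the point $q$ is equivalent to the result of replacing by $1$ all coordinates of $p$ that are at least $t$. The classes form a finite forest $\mathscr F_n$. Its downsets are its *subforests*, and $\downarrow Q$ denotes the downset generated by $Q$. The maximal elements of a subforest are its *leaves*.

A class $l$ is described by relations
$$0\preceq_0p_{\sigma(1)}\preceq_1\dots\preceq_{n-1}p_{\sigma(n)}\preceq_n1,$$
where $\sigma$ is a permutation and each $\preceq_i$ is $<$ or $=$. Put
$$\psi_l=(\bot\bowtie_0X_{\sigma(1)})\wedge(X_{\sigma(1)}\bowtie_1X_{\sigma(2)})\wedge\dots\wedge(X_{\sigma(n)}\bowtie_n\top).$$
Here $\bowtie_i$ is $\leftrightarrow$ for an equality and $\triangleleft$ for a strict inequality, with $\alpha\triangleleft\beta=(\beta\to\alpha)\to\beta$.

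The classes meeting $S_n$ are the leaves of the *Ruspini forest* $\mathscr R_n$ [3, Lemma 3.6]. There are $L_n-1$ of them, where $L_n$ is twice the number of ordered partitions of $\underline n$ [3, proof of Corollary 3.11]. A *Ruspini subforest* is the downset of a set of these leaves.

The family $P$ is a *weak Ruspini partition* if for each $x$ there are $y,\lambda,\gamma$ with $f_i(x)=\lambda(f_i(y))$ for all $i$, and $\sum_i\gamma(f_i(y))=1$. Here $\gamma$ is an increasing bijection of $[0,1]$. The map $\lambda$ is an increasing bijection from some $[0,t]$ onto $[0,1]$, extended by $1$ on $[t,1]$.

**Proposition 2.1** ([3, Section 2, Lemma 3.7, Theorem 3.10])

(i) *For each formula $\alpha(X_1,\dots,X_n)$, the set $F_\alpha=\{[p]\mid\alpha(p)=1\}$ is a subforest. One has $F_{\alpha\vee\beta}=F_\alpha\cup F_\beta$, and $\vdash\alpha\to\beta$ if and only if $F_\alpha\subseteq F_\beta$.*

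(ii) *The forest $F(P)=F_{\alpha_P}$ equals $\downarrow\{[f(x)]\mid x\in[0,1]\}$.*

(iii) *$F_{\psi_l}=\ \downarrow l$ for each $l\in\mathscr F_n$.*

(iv) *$P$ is a weak Ruspini partition if and only if $F(P)$ is a Ruspini subforest.*

### 2.2 Leaves as flags

**Definition 2.2** A *flag* is a nonempty chain $c=\{A_1\subsetneq\dots\subsetneq A_k\}$ of nonempty subsets of $\underline n$. It is *complete* if $k=n$. Its *blocks* are $A_1,A_2\setminus A_1,\dots,A_k\setminus A_{k-1}$, in this order. The flag of $p\in S_n$ is
$$\operatorname{fl}(p)=\big\{\{i\mid p_i\ge t\}\ \big|\ 0<t\le\max\nolimits_ip_i\big\}.$$

Thus $\operatorname{fl}(p)=c$ means that $p$ is constant and positive on each block of $c$, decreases strictly from block to block, and vanishes outside the blocks.

**Lemma 2.3**

(i) *The map $[p]\mapsto\operatorname{fl}(p)$, for $p\in S_n$, is a bijection from the leaves of $\mathscr R_n$ to the flags.*

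(ii) *If $\operatorname{fl}(p)\subseteq\operatorname{fl}(q)$, then $(1-t)p+tq$ has flag $\operatorname{fl}(q)$ for $0<t\le1$.*

(iii) *Each $p\in S_n$ has a neighbourhood in $S_n$ all of whose points $q$ satisfy $\operatorname{fl}(q)\supseteq\operatorname{fl}(p)$.*

**Proof.** A point of $S_n$ has flag $c$ if and only if it equals $\sum_{A\in c}t_A\mathbf 1_A$ with all $t_A>0$. This gives (ii), and shows that every flag occurs. The class of $p$ determines its flag. Conversely, the flag determines the order of the coordinates and which of them vanish. It also determines which equal $1$, since $p_i=1$ exactly when $\operatorname{fl}(p)=\{\{i\}\}$. This proves (i).

Finally, $A\in\operatorname{fl}(p)$ means that $p_i>0$ and $p_i>p_j$ for all $i\in A$ and $j\notin A$. This is an open condition, whence (iii). ∎

From now on we identify the leaves of $\mathscr R_n$ with flags. The words *comparable* and *maximal*, applied to flags, refer to inclusion, while $\downarrow$ always refers to the forest. If $F(P)$ is a Ruspini subforest, we write $K(P)$ for its set of leaves. This set determines $P$ up to Gödel-equivalence. For a Ruspini partition, Proposition 2.1(ii) gives
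$$K(P)=\{\operatorname{fl}(f(x))\mid x\in[0,1]\}.\tag{2.1}$$

Inclusion of flags can be expressed in the logic. Let $\bar\psi_c$ be the formula $\psi_c$ with every $\triangleleft$ replaced by $\to$.

**Lemma 2.4** *For flags $b$ and $c$, one has $\vdash\psi_b\to\bar\psi_c$ if and only if $b\subseteq c$.*

**Proof.** Take $p\in S_n$ with flag $b$. By Proposition 2.1, the implication is provable if and only if $\bar\psi_c(p)=1$. This says that $p$ satisfies the relations describing $c$, with $<$ weakened to $\le$. If it does, every member of $b$ is a union of initial blocks of $c$, so $b\subseteq c$. Conversely, if $b\subseteq c$, then $p$ is a limit of points with flag $c$ by Lemma 2.3(ii), and so it satisfies the weakened relations. ∎

## 3 Gödel Theories of Ruspini Partitions with Few Discontinuities

We regard a set of flags as a graph, in which distinct comparable flags are adjacent. Connected sets are nonempty by convention.

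**Definition 3.1** Let $K$ be a nonempty set of flags, whose connected components have sizes $s_1\ge s_2\ge\cdots$. The *defect* $\delta(K)$ is the least integer $d\ge0$ such that
$$\sum_{i>d+1}s_i\le d.\tag{3.1}$$

Inequality (3.1) then holds for all $d\ge\delta(K)$. The defect is smaller than the number of components, and it is at most $\lfloor|K|/2\rfloor$, with equality for antichains. It vanishes exactly when $K$ is connected.

**Example 3.2** Let $n=2$, and let $f$ run along the segments from $(\frac13,\frac23)$ to $(1,1)$ and from there to $(\frac23,\frac13)$. The class of $(1,1)$ lies below the classes of both endpoints, so $P$ is a continuous weak Ruspini partition. Yet $K(P)$ consists of two incomparable flags, and $\delta(K(P))=1$.

**Definition 3.3** A *path formula* is a disjunction $\psi_{c_1}\vee\dots\vee\psi_{c_m}$, with $m\ge1$ and $c_1,\dots,c_m$ flags, such that for each $j<m$ at least one of $\psi_{c_j}\to\bar\psi_{c_{j+1}}$ and $\psi_{c_{j+1}}\to\bar\psi_{c_j}$ is provable.

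**Lemma 3.4** *These conditions on a nonempty set $K$ of flags are equivalent.*

(i) *$K$ is connected.*

(ii) *$\downarrow K=F_\beta$ for some path formula $\beta$.*

(iii) *$K$ is the set of flags of the values of a continuous map from an interval to $S_n$.*

*The map in (iii) can be chosen on $[0,1]$, constant near each endpoint, and either piecewise linear or $C^\infty$, as desired.*

**Proof.** A finite graph is connected exactly when some walk visits all its vertices. So (i) and (ii) are equivalent by Proposition 2.1 and Lemma 2.4.

Given such a walk $c_1,\dots,c_m$, choose points of $S_n$ with these flags and join consecutive ones by segments. By Lemma 2.3(ii), the flags on the resulting polygonal line are exactly those of $K$. Parametrize the line so that it pauses at each vertex, moving along each segment either linearly or by a $C^\infty$ transition function. This gives (iii) and the last statement.

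Conversely, let $g$ be a map as in (iii). By Lemma 2.3(iii), the component of $K$ containing $\operatorname{fl}(g(x))$ is a locally constant function of $x$. It is therefore constant, and (i) follows. ∎

**Theorem 3.5** *Let $P$ be any family of $n$ fuzzy sets, and let $d\ge0$ be an integer. These conditions are equivalent.*

(i) *$P$ is Gödel-equivalent to a Ruspini partition with at most $d$ discontinuities.*

(ii) *$F(P)$ is a Ruspini subforest, and $\delta(K(P))\le d$.*

(iii) *There are path formulas $\beta_0,\dots,\beta_d$ and flags $b_1,\dots,b_d$, repetitions being allowed, such that*
$$\vdash\alpha_P\leftrightarrow(\beta_0\vee\dots\vee\beta_d\vee\psi_{b_1}\vee\dots\vee\psi_{b_d}).$$

*Moreover, outside $d$ points the partition in (i) can be chosen continuous and piecewise linear or, if preferred, $C^\infty$.*

**Proof.** Call a *$d$-cover* of $K$ an expression of $K$ as a union of $d+1$ connected sets and $d$ singletons, with repetitions allowed. If $K$ has a $d$-cover, then some $d+1$ or fewer components contain all but at most $d$ of its flags, so (3.1) holds. If (3.1) holds, the $d+1$ largest components and the remaining flags, repeated if necessary, form a $d$-cover. Hence $K$ has a $d$-cover if and only if $\delta(K)\le d$.

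(i) ⇒ (ii). We may assume that $P$ itself is the partition in (i). Deleting its discontinuities leaves at most $d+1$ intervals. By Lemma 3.4, each contributes a connected set of flags to (2.1). Each deleted point contributes one flag. Thus $K(P)$ has a $d$-cover.

(ii) ⇒ (iii). Take a $d$-cover of $K(P)$, apply Lemma 3.4 to its connected sets, and use Proposition 2.1.

(iii) ⇒ (i). Write $F_{\beta_j}=\ \downarrow K_j$ with $K_j$ connected. Choose $0<x_1<\dots<x_d<1$. On the $d+1$ intervals left by deleting these points, define $f'$ by rescaling the maps that Lemma 3.4 provides for $K_0,\dots,K_d$. These maps are constant near the endpoints, so deleting endpoints loses no flag. Let $f'(x_j)$ be a point with flag $b_j$. The coordinates of $f'$ form a Ruspini partition $P'$ of the required regularity, and
$$F(P')=\ \downarrow(K_0\cup\dots\cup K_d\cup\{b_1,\dots,b_d\})=F(P).\qquad∎$$

For the worst forest on $n$ variables, the bound of [3] is $L_n-2$ discontinuities. Our first corollary finds the true order of magnitude.

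**Corollary 3.6** *Let $n\ge2$, and let $\delta_n$ be the least $d$ such that every weak Ruspini partition with $n$ members is Gödel-equivalent to a Ruspini partition with at most $d$ discontinuities. Then*
$$\left\lfloor\frac{L_n}{8\sqrt n}\right\rfloor\le\delta_n<\frac{3L_n}{\sqrt n}.$$

**Proof.** Let $w$ be the largest size of an antichain of flags. Picking one flag in each component of a set gives an antichain. Hence Theorem 3.5 yields $\lfloor w/2\rfloor\le\delta_n<w$.

Add the empty chain to the flags, obtaining $L_n$ chains. We use their standard decomposition by descents; see [10]. Given a chain, list its blocks in order and then the remaining indices, writing each group increasingly. This produces a permutation $\pi$ of $\underline n$. The chains producing $\pi$ are the sets of nonempty initial segments of $\pi$ that include all segments ending at a descent. They form a Boolean lattice of dimension $n-\operatorname{des}\pi$.

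Pair each permutation with its reverse. The two dimensions add up to $n+1$, so the larger one, $e$, exceeds $n/2$. By Sperner's theorem, an antichain has at most $2\binom e{\lfloor e/2\rfloor}\le2\cdot2^e/\sqrt e$ elements in the two lattices together. The numbers $2^e$ add up to at most $L_n$. Hence $w\le2\sqrt2\,L_n/\sqrt n$.

The Eulerian polynomial $A_n(z)=\sum_\pi z^{\operatorname{des}\pi}$ has degree $n-1$ and, by a theorem of Frobenius, only negative real zeros [10]. The generating polynomial of the chains by cardinality is
$$\sum_\pi t^{\operatorname{des}\pi}(1+t)^{n-\operatorname{des}\pi}=(1+t)^nA_n\Big(\frac t{1+t}\Big).$$
It is therefore a product of $n$ linear factors with positive coefficients. So the cardinality of a uniformly random chain is distributed as a sum of $n$ independent Bernoulli variables, and has variance at most $n/4$.

By Chebyshev's inequality, at least $3L_n/4$ chains have cardinality within $\sqrt n$ of the mean. At most $3\sqrt n$ integers lie in this range. Some cardinality, which we may take positive, is thus shared by at least $L_n/(4\sqrt n)$ chains. These form an antichain. ∎

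The Gödel-equivalence classes of weak Ruspini partitions correspond to the nonempty sets of flags. Most of them need no discontinuity.

**Corollary 3.7** *Let $n\ge3$. Among the Gödel-equivalence classes of weak Ruspini partitions with $n$ members, the proportion containing no $C^\infty$ Ruspini partition is at most*
$$2\cdot n!\cdot3^n\cdot2^{-2^{\lfloor n/3\rfloor}}.$$

**Proof.** Put $h=\lfloor n/3\rfloor$, and let $K$ be a uniformly random set of flags. Consider the triples $a\subseteq b\subseteq C$ in which $C$ is a complete flag and $|b\setminus a|\ge h$; here $a$ may be empty. There are at most $n!\,3^n$ of them. For each, at least $2^h-1$ flags $c$ satisfy $a\subseteq c\subseteq b$. So, outside an event of at most the stated probability, $K$ contains such a $c$ for every triple. It suffices to show that $K$ is then connected.

Every flag of $K$ contains a flag of $K$ with at most $h$ members. If two of these small flags lie in one complete flag $C$, their union omits at least $n-2h\ge h$ members of $C$, so some flag of $K$ contains both. Hence the flags of $K$ contained in $C$ all lie in one component.

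Two complete flags differing by an adjacent transposition of blocks share $n-1\ge h$ members, so they contain a common flag of $K$. Such transpositions connect all complete flags, and every flag lies in a complete one. Thus $K$ is connected. The empty set belongs to the exceptional event, and discarding it only lowers the proportion. ∎

## 4 Separable Permutations, and Polynomial Ruspini Partitions

The paths in Lemma 3.4 pause, which a nonconstant analytic path cannot do. We now identify the restrictions that result.

**Definition 4.1** Two linear orders on a finite set form a *separable pair* if no four elements listed as $B_1,B_2,B_3,B_4$ by the first are listed as $B_2,B_4,B_1,B_3$ or as $B_3,B_1,B_4,B_2$ by the second. Two flags form a *separable pair* if they have the same blocks and order them as a separable pair.

Let $K$ be a nonempty set of flags. Join two maximal flags $c,c'$ of $K$ if they form a separable pair and $b\subseteq c\cap c'$ for some $b\in K$. We call $K$ *separably connected* if the resulting graph on its maximal flags is connected.

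Being a separable pair is symmetric, because the two excluded permutations are inverse to each other. We use the standard decomposition of separable permutations [11]. It says that for a separable pair of orders on at least two elements, the set splits into nonempty parts $U,V$ such that $U$ precedes $V$ in the second order, and $U$ either precedes or follows $V$ in the first.

**Example 4.2** Let $n=4$, and let $c,c'$ be the complete flags that list the indices as $1,2,3,4$ and as $2,4,1,3$. The set $\{c,c',\{\underline4\}\}$ is connected, and its maximal flags have the same blocks. It is not separably connected.

The last paragraph of the next proof is Kontsevich's observation [7].

**Lemma 4.3** *If $P$ is an analytic Ruspini partition, then $K(P)$ is separably connected.*

**Proof.** Let $Z$ be the set of zeros in $[0,1]$ of those functions $f_i$ and $f_i-f_j$ that do not vanish identically. It is finite. On each component of $[0,1]\setminus Z$ the flag of $f$ is constant; call these flags $c_0,\dots,c_m$, from left to right. They all have the same blocks, namely the classes of indices carrying the same nonzero function.

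By Lemma 2.3(iii), the flag at a point of $Z$ is contained in the flags on the adjacent components. The $c_j$ have equal cardinalities, so they are exactly the maximal flags of $K(P)$. Consecutive ones contain the flag at the point $z\in Z$ between them. It remains to prove that they form a separable pair.

Suppose that four members satisfy $g_1>g_2>g_3>g_4$ just left of $z$, and appear in one of the excluded orders just right of $z$. Let $v_{ij}\ge0$ be the order of vanishing of $g_i-g_j$ at $z$. On the left, $|g_1-g_4|$ is the largest of the six differences, so $v_{14}$ is the least of the six orders. On the right the largest difference is $|g_2-g_3|$, so $v_{23}=v_{14}$. But in both excluded orders exactly one of $g_1-g_4$ and $g_2-g_3$ has changed sign. Hence $v_{14}$ and $v_{23}$ have different parities, a contradiction. ∎

For the converse we first realize a single transition. The construction is a quantitative form of that of Ghys [7], adapted to the simplex.

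**Lemma 4.4** *Let $c,c'$ be a separable pair of flags, and let $b\subseteq c\cap c'$ be a flag. There is a polynomial map $G:[-1,1]\to S_n$ of degree at most $2n$ with the following properties.*

(i) *The flag of $G(u)$ is $c$ for $u<0$, is $b$ for $u=0$, and is $c'$ for $u>0$.*

(ii) *For $u\ne0$, any two distinct numbers among $0$ and the coordinates of $G(u)$ differ by at least $\frac1{2n}(|u|/3)^{2n}$.*

**Proof.** Put $s=u/3$, so that $|s|\le\frac13$. Consider a nonzero polynomial in $s$ with coefficients in $\{-1,0,1\}$ and lowest term $\pm s^e$. Its other terms add up to at most $|s|^e/2$ in absolute value. So it has the sign of its lowest term, and absolute value at least $|s|^e/2$.

Given a separable pair of orders on $k$ elements, we construct by induction one polynomial $g_B$ for each element $B$. It has coefficients in $\{0,1\}$, no constant term, and degree at most $2k-2$. The values $g_B(s)$ decrease strictly along the first order when $s<0$, and along the second when $s>0$.

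For $k=1$ take $g_B=0$. For $k\ge2$, split the set into $U$ and $V$ as above, and let $\tilde g_B$ be the polynomials obtained for the two parts. Put $e=2$ if $U$ precedes $V$ in the first order, and $e=1$ otherwise. Define
$$g_B=s^e+s^2\tilde g_B\quad(B\in U),\qquad g_B=s^2\tilde g_B\quad(B\in V).$$
Since $s^3$ divides $s^2\tilde g_B$, the coefficients are as required, and the degree is at most $2k-2$. Comparisons within $U$ and within $V$ are preserved. For $B\in U$ and $B'\in V$, the lowest term of $g_B-g_{B'}$ is $s^e$, which has the required sign on both sides of $0$.

Apply this to the $k\le n$ blocks of $c$ and $c'$. Define $h_i=s^2(1+g_B(s))/n$ for $i\in B$, and $h_i=0$ for $i$ outside the blocks. As $|g_B(s)|\le\frac12$, we have $h_i\ge s^2/(2n)$ on the blocks, and $\sum_ih_i\le\frac16$. The values of $h$ on distinct blocks differ by at least $|s|^{2k}/(2n)\ge|s|^{2n}/(2n)$.

Choose $p\in S_n$ with flag $b$, and set
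$$G(u)=\Big(1-\sum_ih_i\Big)p+h.$$
This map has degree at most $2n$, takes values in $S_n$, and satisfies $G(0)=p$. Because $b\subseteq c\cap c'$, the point $p$ is constant on the blocks, vanishes outside them, and decreases weakly along both orders. Adding a nonnegative multiple of $p$ to $h$ therefore keeps the required equalities and does not shrink any of the required gaps. This proves (i) and (ii). ∎

To glue the transitions we need polynomial weights whose errors are smaller than the gaps in Lemma 4.4, even where these gaps tend to zero. We start from the Hermite–Fejér polynomials [12]. We sharpen them by taking medians, a device familiar from randomized algorithms [13].

Fix $m\ge1$, and let $T$ be the Chebyshev polynomial defined by $T(\cos\theta)=\cos m\theta$. For $j\in\mathbb Z$ put $\theta_j=(2j-1)\pi/(2m)$. The zeros of $T$ are $y_j=\cos\theta_j$, for $1\le j\le m$. Let $I_0,\dots,I_m$ be the components of $[-1,1]\setminus\{y_1,\dots,y_m\}$, from right to left. The sign of $T$ on $I_j$ is $(-1)^j$.

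**Lemma 4.5** *For each integer $r\ge1$ there are polynomials $W_1,\dots,W_m$ of degree at most $(2r+1)(2m-1)$ that are nonnegative on $[-1,1]$, add up to $1$, and satisfy $W_j(y_j)=1$ and*
$$\sum_{l\ne j,\,j+1}W_l(y)\le\frac13\Big(\frac89|T(y)|\Big)^r\qquad(y\in I_j,\ 0\le j\le m).\tag{4.1}$$

**Proof.** Recall the identities
$$\sum_{l=0}^{N-1}\csc^2\Big(u+\frac{\pi l}N\Big)=N^2\csc^2Nu,\qquad\sum_{l=1}^{N-1}\csc^2\frac{\pi l}N=\frac{N^2-1}3.$$
For $l$ modulo $2m$, put
$$\Phi_l(\theta)=\frac{\cos^2m\theta}{4m^2}\csc^2\frac{\theta-\theta_l}2,$$
extended by continuity. The first identity, with $N=2m$, gives $\sum_l\Phi_l=1$. For $1\le j\le m$ and $y=\cos\theta$, we have
$$H_j(y):=\Phi_j(\theta)+\Phi_{1-j}(\theta)=(1-yy_j)\Big(\frac{T(y)}{m(y-y_j)}\Big)^2.$$
So the $H_j$ are polynomials of degree at most $2m-1$, nonnegative on $[-1,1]$, with sum $1$. As $H_l(y_j)=0$ for $l\ne j$, we get $H_j(y_j)=1$.

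Let $y=\cos\theta\in I_j$, with $\theta_j<\theta<\theta_{j+1}$, and put $q=\sum_{l\ne j,j+1}H_l(y)$. Neither $\Phi_j$ nor $\Phi_{j+1}$ occurs in this sum. This also holds for $j=0$ and $j=m$, because $H_1=\Phi_0+\Phi_1$ and $H_m=\Phi_m+\Phi_{m+1}$.

The sum of $\csc^2((\theta-\theta_l)/2)$ over the residues $l\not\equiv j,j+1$ is convex on $[\theta_j,\theta_{j+1}]$. By the second identity it is at most $4m^2/3$ at both endpoints. Consequently $q\le t^2/3$, where $t=|T(y)|\le1$. It follows that
$$4q(1-q)\le\frac{4t}3\Big(t-\frac{t^3}3\Big)\le\frac{8t}9.$$

Now let $W_j$ be the sum of the products $H_{l_0}\cdots H_{l_{2r}}$ over all sequences in $\{1,\dots,m\}^{2r+1}$ with median $j$. Thus $W_j(y)$ is the probability that $2r+1$ independent samples from the distribution $(H_l(y))_l$ have median $j$. All assertions except (4.1) are immediate.

If the median is outside $\{j,j+1\}$, then so are at least $r+1$ samples. Since $q\le\frac13$, this has probability
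$$\sum_{i=r+1}^{2r+1}\binom{2r+1}iq^i(1-q)^{2r+1-i}\le4^rq^{r+1}(1-q)^r\le\frac13\Big(\frac{8t}9\Big)^r.\qquad∎$$

**Theorem 4.6** *Let $P$ be any family of $n$ fuzzy sets. These conditions are equivalent.*

(i) *$P$ is Gödel-equivalent to an analytic Ruspini partition.*

(ii) *$F(P)$ is a Ruspini subforest, and $K(P)$ is separably connected.*

(iii) *$P$ is Gödel-equivalent to a polynomial Ruspini partition.*

*Moreover, the partition in (iii) can be chosen of degree at most $250nL$, where $L$ is the number of leaves of $F(P)$.*

**Proof.** Lemma 4.3 gives (i) ⇒ (ii), and (iii) ⇒ (i) is clear.

(ii) ⇒ (iii). Let $K=K(P)$ have $M$ maximal flags. They all have the same blocks. Traversing a spanning tree of the graph in Definition 4.1 visits all of them in at most $2(M-1)$ steps. Label each step with a flag of $K$ contained in both its ends. For each nonmaximal $b\in K$, insert a step labelled $b$ from some maximal $c\supseteq b$ to itself. If $L=1$, use one step from the only flag to itself, labelled by that flag. We obtain a sequence
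$$c_0,b_1,c_1,\dots,b_m,c_m,\qquad1\le m\le2L,$$
whose terms are exactly the flags of $K$. For each $j$, the flags $c_{j-1},c_j$ form a separable pair, and $b_j\subseteq c_{j-1}\cap c_j$.

Let $G_j$ be the map that Lemma 4.4 gives for $c_{j-1},c_j,b_j$. Take the weights of Lemma 4.5 with $r=30n$, and define
$$g(y)=\sum_{l=1}^mW_l(y)\,G_l\big((-1)^lT(y)\big),\qquad y\in[-1,1].\tag{4.2}$$
This is a convex combination of points of $S_n$, so $g(y)\in S_n$. The degree of $g$ is at most
$$(60n+1)(2m-1)+2nm\le124nm\le250nL.$$
We have $g(y_j)=G_j(0)$, which has flag $b_j$.

We claim that $g(y)$ has flag $c_j$ for $y\in I_j$. All the points combined in (4.2) are constant on the common blocks and vanish outside them, so the same is true of $g(y)$. It remains to check the strict inequalities describing $c_j$. Each has the form $\ell(p)>0$, with $\ell(p)=p_i$ or $\ell(p)=p_i-p_{i'}$. Note that $\ell\ge-1$ on $S_n$.

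Put $t=|T(y)|>0$ and $\mu=\frac1{2n}(t/3)^{2n}$. Let $\eta$ be the left side of (4.1). The argument of $G_l$ in (4.2) is $t$ for $l=j$, and is $-t$ for $l=j+1$. For those of these two indices that lie in $\{1,\dots,m\}$, Lemma 4.4 shows that the corresponding point has flag $c_j$ and satisfies $\ell\ge\mu$. Therefore
$$\ell(g(y))\ge(1-\eta)\mu-\eta\ge\mu-2\eta.$$
Since $(9/8)^{10}>3$ and $3^{n+1}>4n$, inequality (4.1) gives
$$\eta\le\tfrac13\,27^{-n}t^{2n}=3^{-n-1}(t/3)^{2n}<\mu/2.$$
So $\ell(g(y))>0$, and the claim is proved.

The flags of the values of $g$ are thus exactly those of $K$. By (2.1), the coordinates of $x\mapsto g(2x-1)$ form the required partition. ∎

The factor $L$ in the degree bound is needed for every forest, up to a factor depending only on $n$. For some forests the whole product $nL$ is needed.

**Proposition 4.7**

(i) *A polynomial Ruspini partition whose forest has $L$ leaves has degree at least $(L-1)/(n(n+1))$.*

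(ii) *Let $n\ge4$, and let $L$ be odd with $3\le L<2\lfloor n/2\rfloor!$. There is a separably connected set $K$ of $L$ flags such that every polynomial Ruspini partition $P$ with $K(P)=K$ has degree at least $(n-2)(L-1)/4$.*

**Proof.** (i) If the degree is $D$, the set $Z$ in the proof of Lemma 4.3 has at most $Dn(n+1)/2$ points, and $L\le2|Z|+1$.

(ii) Put $a=\lceil n/2\rceil$, $A=\{1,\dots,a\}$ and $M=(L+1)/2$. Let $\sigma$ be the list $1,\dots,a$. Form a list $\sigma'$ by starting with $1$ and inserting $i=2,\dots,a$ in turn, at the front if $i$ is even and at the back if $i$ is odd. Among any four indices, the largest is last in $\sigma$, and first or last in $\sigma'$. So $\sigma,\sigma'$ is a separable pair.

The orders of $\underline n\setminus A$ form a connected graph under adjacent transpositions, with $\lfloor n/2\rfloor!\ge M$ vertices. Choose a subtree with $M$ vertices. For each of its vertices $\tau$, define a complete flag $c_\tau$ as follows. It first lists $A$, according to $\sigma$ if $\tau$ is even and to $\sigma'$ if $\tau$ is odd. It then lists the other indices according to $\tau$. For each edge $\tau\tau'$ of the tree, let $b_{\tau\tau'}$ consist of the members of $c_\tau\cap c_{\tau'}$ that contain $A$. Then $b_{\tau\tau'}\subseteq c_\rho$ exactly when $\rho\in\{\tau,\tau'\}$. Let $K$ consist of these $2M-1=L$ flags.

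For an edge $\tau\tau'$, the pair $c_\tau,c_{\tau'}$ is separable. Indeed, neither excluded permutation preserves a nonempty proper initial segment, so four offending indices would lie all inside or all outside $A$. The first case was excluded above. In the second there is at most one inversion, while the excluded permutations have three. Hence $K$ is separably connected.

Let $P$ be a polynomial Ruspini partition with $K(P)=K$. By the proof of Lemma 4.3, there are at least $M-1$ points $z$ with different maximal flags on their two sides. The flag at such a point is contained in both, so it is some $b_{\tau\tau'}$. Thus $f_1(z)=\dots=f_a(z)$, and these functions are ordered by $\sigma$ on one side of $z$ and by $\sigma'$ on the other.

For $2\le i\le a$, let $v_i$ be the order of vanishing of $f_1-f_i$ at $z$. The side ordered by $\sigma$ gives $v_2\ge\dots\ge v_a\ge1$. Also $f_1-f_i$ changes sign exactly when $i$ is even, so the parities of the $v_i$ alternate. It follows that $v_2\ge a-1$. The nonzero polynomial $f_1-f_2$ therefore has degree at least $(a-1)(M-1)\ge(n-2)(L-1)/4$. ∎

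In contrast with Corollary 3.7, analytic realizations are rare.

**Corollary 4.8** *Let $n\ge2$. Among the Gödel-equivalence classes of weak Ruspini partitions with $n$ members, the proportion containing an analytic Ruspini partition lies between $2^{-n!-1}$ and $2(3/4)^{n!}$.*

**Proof.** A set containing the flag $\{\underline n\}$ and all $n!$ complete flags is separably connected, by way of adjacent transpositions. This gives the lower bound.

A uniformly random set $K$ contains no complete flag with probability $2^{-n!}$. If $K$ is separably connected and contains a complete flag, then all its maximal flags are complete. For a complete flag $C$, the flag $C\setminus\{\underline n\}$ lies in no other complete flag. So $K$ cannot contain $C\setminus\{\underline n\}$ and omit $C$. These $n!$ conditions are independent, and each holds with probability $3/4$. The proportion is thus at most $2^{-n!}+(3/4)^{n!}$. ∎

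## 5 Continuous and Polynomial 2-overlapping Ruspini Partitions

A family is *$2$-overlapping* if at most two of its members are positive at any point. This property is invariant under Gödel-equivalence [3, Theorem 4.6]. Let $n\ge2$.

**Definition 5.1** For $i<j$, let $E_{ij}$ be the path with the five vertices
$$\{\{i\}\}\ \subset\ \{\{i\},\{i,j\}\}\ \supset\ \{\{i,j\}\}\ \subset\ \{\{j\},\{i,j\}\}\ \supset\ \{\{j\}\}.$$
Let $E_n$ be the union of these paths. Its $n$ vertices $\{\{i\}\}$ are its *corners*.

The vertices of $E_n$ are the flags whose members have at most two elements, and its edges are all the comparabilities between them. So a weak Ruspini partition $P$ is $2$-overlapping exactly when $K(P)\subseteq E_n$.

**Theorem 5.2** *Let $P$ be a $2$-overlapping weak Ruspini partition with $n\ge2$ members.*

(i) *$P$ is Gödel-equivalent to a continuous Ruspini partition if and only if $K(P)$ induces a connected subgraph of $E_n$.*

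(ii) *$P$ is Gödel-equivalent to a polynomial Ruspini partition if and only if $K(P)$ is a subpath of a single $E_{ij}$.*

**Proof.** Part (i) is Theorem 3.5 with $d=0$. For (ii) we use Theorem 4.6. If $K(P)$ is separably connected, then it is connected and its maximal flags have the same blocks. These blocks lie in some $\{i,j\}$, so $K(P)$ is a subpath of $E_{ij}$.

Conversely, a subpath of $E_{ij}$ either has one maximal flag or contains the three inner vertices. In the second case its two maximal flags form a separable pair, and both contain the middle vertex. In both cases the subpath is separably connected. ∎

There are $2^n8^{\binom n2}-1$ classes of $2$-overlapping weak Ruspini partitions [3, Corollary 4.8]. The next count shows that, as $n\to\infty$, almost none of them contains a continuous Ruspini partition.

**Corollary 5.3** *Let $n\ge2$. Up to Gödel-equivalence, there are $n+13\binom n2$ polynomial $2$-overlapping Ruspini partitions with $n$ members. The number of continuous ones is*
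$$6\binom n2+\sum_{k=1}^n\binom nk4^{k(n-k)}\,7^{\binom k2}\,\pi_k=(1+o(1))\,7^{\binom n2},$$
*where $\pi_k$ is the probability that a random graph on $k$ labelled vertices, with independent edges of probability $1/7$, is connected.*

**Proof.** Each $E_{ij}$ has $15$ nonempty subpaths, two of which are single corners. This gives the first count.

A connected set without corners is one of the $6$ subpaths of the interior of some $E_{ij}$. Now fix the $k\ge1$ corners belonging to a connected set. On a path with no chosen end, no inner vertex can be chosen. On a path with one chosen end there are $4$ choices. On a path with two chosen ends, every set of inner vertices is allowed except the middle vertex alone. This gives $7$ choices, exactly one of which joins the two ends. The whole set is connected precisely when the joining paths connect the $k$ corners. The formula follows.

Two given vertices of the random graph on $n$ vertices have no common neighbour with probability $(48/49)^{n-2}$, so $\pi_n\to1$. For $j\ge1$, the term with $k=n-j$, divided by $7^{\binom n2}$, is at most
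$$\binom nj(4/7)^{kj+\binom j2}\le\big(n(4/7)^{(n-1)/2}\big)^j.$$
The sum of these bounds tends to $0$. ∎
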